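# A Square-Root Law for Distributed Control of Fading Multihop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the worst-case fraction of the capacity region that a multihop SINR network can attain when its nodes learn their interference from polylogarithmically many pilot rounds per slot. The gains are reciprocal, independent across node pairs and slots, and have arbitrary known distributions. The nodes share randomness, gossip their queue lengths and the gains of their own links, and have unrestricted computing power. For $N$ nodes with degrees and peak rates at most $e^{\sqrt{\log N}}$, the fraction is $\Theta(\sqrt{\log\log N/\log N})$. We attain it with forward and reverse pilots. The converse allows adaptive pilots, exact measurements and unlimited gossip, and shows that guaranteeing a constant fraction requires $N^{\Omega(1)}$ pilot rounds. Pick-and-compare schemes with polylogarithmically many candidates guarantee only $O(\log\log N/\log N)$. For bounded arrivals we also give end-to-end delay guarantees inside the attained region.

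## I. Introduction and Literature Review

A centralized controller that sees every queue and every channel gain can stabilize the interior of the capacity region by maximizing the rate-differential backlog product [2], [3]. Under the SINR model this involves about $N^2$ gains in each slot. A distributed algorithm does not have them. Its nodes send pilots simultaneously, each node measures the total power it receives, and the results are combined by gossip.

Krishnan and Sharma [1] use this mechanism for joint power control, routing and scheduling with Quality-of-Service (QoS) requirements. Their algorithm builds on the pick-and-compare schemes of [4], [5], and uses two pilot rounds per slot. They close by asking for the limits of such algorithms relative to centralized ones. We answer the throughput part of this question, in the worst case over networks, for fast independent fading.

Several related results are known. For pick-and-compare, [6] guarantees a fraction of capacity that depends on the speed of the channel and on the chance of picking a good schedule. The distributed schemes of [7], [8] allow link rates to fade, but keep the conflict graph fixed. For SINR networks with Rayleigh fading, the approximation guarantees of [9], [10] are relative to a scheduler that does not see the fading realization. Seeing it can matter: [10] shows that log-normal cross gains alone can raise the optimum of co-located links by an unbounded factor. When all gains are identically Rayleigh distributed, [11] attains the order of the optimal sum rate in a decentralized way. To our knowledge, no earlier work finds the attainable fraction of the capacity region for arbitrary gain distributions.

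In the model of Section II, with $K$ pilot rounds per slot, we prove the following.

- If degrees and peak rates are at most $e^{\sqrt{\log N}}$, then $K=o(\log^2N)$ rounds give a fraction $\Omega(\sqrt{\log\log N/\log N})$ on every network (Theorem 1). No path-loss law or moment condition is imposed on the cross gains.
- On a network with Rayleigh cross gains, no algorithm exceeds $O(\sqrt{(\log\log N+\log K)/\log N})$ (Theorem 2). The two bounds match when $K$ is polylogarithmic and at least $\log^2N$.
- On another such network, comparing $K$ preselected allocations gives only $O((\log\log N+\log K)/\log N)$ (Theorem 3). This covers the algorithms of [1], [5].

These are results about channel information. We do not claim that our algorithm is computationally efficient.

The square root comes from a dichotomy. The optimal schedule carries $O(\log N)$ nats per link about the channel. Reveal a random fraction $\delta$ of it. If the remaining links are still hard to predict, then there are many substitutes for each of them, and pilots can build a fraction $\delta$ of a schedule. If they are easy to predict, then they carry only about $\delta\log N$ nats each. They then depend little on lucky fades, and roughly a fraction $1/(\delta\log N)$ of them can be reused on a fresh channel. Balancing the two cases gives the law, apart from a $\log\log N$ gain that the proof also captures.

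Several tools are borrowed. Interference prices appear in [12], and signalling over the reciprocal channel in [13], [14]. Our resampling step is the coupling that Mossel, Niles-Weed, Sun and Zadik [15] use to prove the spread lemma. Letting a small revealed part confine the rest follows the container method [16]. Bounding a selection gain by mutual information is as in [17]. The passages to stability and to delay use standard arguments [18], [19].

Section II gives the model and Section III the algorithm. Section IV analyses it, and Section V proves the converses.

## II. System Model

The network is a directed graph $(V,E)$ with $N\ge16$ nodes, and time is slotted. Each pair of distinct nodes has a finite gain $\gamma_{ij}(t)=\gamma_{ji}(t)\ge0$, and $\gamma_{ii}=0$. The gains are independent across unordered pairs and i.i.d. across slots, with arbitrary known laws. A gain is *direct* if its two nodes are joined by a link, and is a *cross gain* otherwise. Logarithms are natural unless marked.

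An *allocation* is a set of node-disjoint links with powers in $[0,p_{\max}]$. An active link $\ell=(i,j)$ has rate

$$r_\ell=\log_2\Big(1+\frac{p_\ell\gamma_{ij}}{\mathcal N_j+\sum_{\ell'=(i',j')\ne\ell}p_{\ell'}\gamma_{i'j}}\Big),$$

where $\mathcal N_j>0$ is the noise power and the sum is over active links. Let $B\ge2$ bound both the number of links at a node and, almost surely, the peak rates $\bar r_\ell=\log_2(1+p_{\max}\gamma_{ij}/\mathcal N_j)$. Links with $\mathbb E\bar r_\ell=0$ are deleted.

Traffic is divisible. Each node $i\neq c$ from which $c$ is reachable keeps a queue $q_i^c(t)$ for destination $c$, and $q_c^c=0$. Queues start empty. The arrivals $A_i^c(t)$ are i.i.d. across slots and independent of the channel, with means $\lambda_i^c$ and finite variances. The network is *stable* if the time average of the expected total backlog is bounded.

Let $\mathcal R$ be the closure of the set of nonnegative vectors dominated by the mean rate vector of some randomized rule that sees all of $\gamma(t)$. Following [3], the *capacity region* $\Lambda$ consists of those $\lambda$ that can be routed as a multicommodity flow with link loads in $\mathcal R$.

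In a *pilot round*, each node $i$ sends with a power $x_i\in[0,p_{\max}]$, and each node $j$ reads $\sum_ix_i\gamma_{ij}(t)$ exactly. A *$K$-pilot algorithm* starts each slot knowing the past, the queue lengths and the current direct gains, and has common randomness. It runs at most $K$ pilot rounds, each of which may depend on all earlier readings, and then chooses an allocation. Gossip is exact, computation is unrestricted, and the time spent on signalling is not deducted from the slot.

A class of algorithms *supports the fraction* $\rho\in[0,1]$ on a network if every arrival process with mean in the interior of $\rho\Lambda$ is stabilized by some member of the class.

## III. A Distributed Scheme Using Forward and Reverse Pilots

Throughout, $C$ and $c_0$ denote positive absolute constants whose values may change. Put

$$\theta=\sqrt{\log N\log\log N}+\log B,\qquad h=\theta^2/\log\theta .$$

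Then $h\ge\max(\theta,\log N)$. We may assume that $\theta$ exceeds a large absolute constant. Otherwise $N$ is bounded, and activating the best single link gives all the guarantees below.

Fix a slot and condition on the direct gains. For $\ell=(i,j)$ let $\Delta_\ell=\max_c(q_i^c-q_j^c)^+$, where $c$ ranges over destinations reachable from $j$, including $j$. The construction works for any nonnegative weights $\Delta_\ell$. Let $\mathrm{OPT}(\gamma)$ be the maximum of $\sum_\ell\Delta_\ell r_\ell$ over allocations. Leaving aside the trivial case $\mathrm{OPT}=0$, scale the weights so that $\max_\ell\Delta_\ell\bar r_\ell=1$. Thus $\mathrm{OPT}\ge1$.

**Modes.** A *mode* $v$ consists of a link $\ell=(i,j)$, a power $p_v=2^{-a}p_{\max}$ and a tolerance $I_v=2^{a'}\mathcal N_j$, with integers $a,a'\ge0$, such that

$$\hat w_v:=\Delta_\ell\log_2(1+p_v\gamma_{ij}/I_v)\ge\frac1{4N}.$$

Write $\mathrm{tx}(v)=i$ and $\mathrm{rx}(v)=j$. The *weight* $w_v=2^{-k}$ is $\hat w_v$ rounded down to a power of two, and $k$ is the *level* of $v$. Thus $0\le k\le\log_2 8N$. A *matching* is a set of modes on node-disjoint links. For node-disjoint modes define

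$$b_{uv}=\frac{w_v}{I_v}\,p_u\gamma_{\mathrm{tx}(u)\mathrm{rx}(v)}+\frac{w_u}{I_u}\,p_v\gamma_{\mathrm{tx}(v)\mathrm{rx}(u)} .$$

For a matching $A$, put $w(A)=\sum_{v\in A}w_v$ and $b(A)=\sum_{\{u,v\}\subseteq A}b_{uv}$. Lemma 1 will round the optimal allocation to a matching $S=S(\gamma)$, and will bound the number of modes at a node by a number $D$. Let $\bar w=\mathbb E\,w(S)$.

Given a matching $T$, two pilot rounds measure $\sum_{u\in T}b_{uv}$ for all modes $v$ node-disjoint from $T$. In the *forward* round each $\mathrm{tx}(u)$ sends with power $p_u$. In the *reverse* round each $\mathrm{rx}(u)$ sends with power $\nu w_u/I_u$, where $\nu=p_{\max}\min_j\mathcal N_j$. If the readings are $y$ and $y'$, reciprocity shows that the sum equals

$$\frac{w_v}{I_v}\,y_{\mathrm{rx}(v)}+\frac{p_v}{\nu}\,y'_{\mathrm{tx}(v)}.$$

A member $v$ of $T$ obtains the sum over $T\setminus\{v\}$ by subtracting the known contribution of its own link.

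**Plans.** A *plan of density* $\eta$ is a random process, defined without reference to the current cross gains, with steps $n=1,\dots,J$. In step $n$:

- it chooses a set $Q_n$ of candidate modes;
- it receives $W_n\subseteq Q_n$, which contains each candidate independently with probability $\eta$;
- it chooses $T_n\subseteq W_n$.

The choices may depend on the past and on auxiliary randomness. The sets $Q_n$ must be disjoint, and their union must be a matching. Each $Q_n$ must lie in one level, and these levels must be nondecreasing in $n$. Write $T=\bigcup_nT_n$. Algorithm 1 runs a plan and manufactures the sets $W_n$ from the channel.

> **Algorithm 1: One slot**
>
> 1. Gossip the queue lengths and direct gains. Select the plan by the rule at the end of this section.
> 2. For $n=1,\dots,J$:
>    - Each $v\in Q_n$ computes $X_v=w_v^{-1}\sum_{u\in T_1\cup\dots\cup T_{n-1}}b_{uv}$ from earlier readings. Let $\pi_v$ be the probability that $X_v\le1$ under the fading laws, with $T_1,\dots,T_{n-1}$ held fixed.
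>    - If $\pi_v\ge\eta$, then $v$ joins $W_n$ when $X_v\le1$ and an independent coin of bias $\eta/\pi_v$ succeeds. If $\pi_v<\eta$, it joins when an independent coin of bias $\eta$ succeeds.
>    - Gossip $W_n$ and obtain $T_n$ from the plan.
>    - The set $T_n$ sends a forward and a reverse pilot. Each $v\in T_n$ computes $X'_v=w_v^{-1}\sum_{u\in T_n\setminus\{v\}}b_{uv}$.
> 3. Activate, with power $p_v$, each $v\in T$ that has $X_v\le1$ and $X'_v\le1$. One last pilot round tells these links their rates. Each serves a flow attaining $\Delta_\ell$.

The candidates form a matching. Hence, apart from readings passed between the two ends of a link, at most $N/2$ bits about the cross gains are gossiped in a slot.

**The reference experiment.** Our two plans are defined through an experiment that every node can simulate. Put $R=\lceil\theta\rceil$ and $m=\lceil64C_1h\rceil$. The absolute constants $C_1,C_2\ge1$ are fixed in Lemmas 4 and 5. Draw independently:

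- a copy of the channel $\gamma$, with its matching $S$;
- i.i.d. uniform colours $\chi(v)\in\{1,\dots,m\}$ for all modes;
- sets $Z$ and $Z'$, containing each mode independently with probabilities $1/(8D)$ and $e^{-\theta}$.

Put $U=S\cup Z$ and $Y=S\cup Z'$. For any set $A$ of modes, $A_k$ is its part in level $k$, $A_{\le k}$ is its part in levels up to $k$, and $A_{k,j}$ is its part in level $k$ with colour $j$.

Steps are indexed by the pairs $(k,j)$ with $j\le R$, in lexicographic order. The history $\mathcal H_{k,j}$ consists of $\chi$, $U_{\le k}$, and the sets $S_{k',j'}$ of all earlier steps. For $j\le j'\le m$, let $S^{(j)}_{k,j'}$ be a fresh sample from the conditional law of $S_{k,j'}$ given $(\mathcal H_{k,j},Y_{k,j'})$. Define

$$o_{k,j}=\mathbb E\big|S_{k,j}\cap S^{(j)}_{k,j}\big|,\qquad \bar o=m\sum_k2^{-k}\max_{j\le R}o_{k,j}.$$

The number $\bar o$ measures how predictable the optimum is. Let $j_k$ attain the maximum in level $k$, and put

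$$S'=\bigcup_k\ \bigcup_{j'\ge j_k}S^{(j_k)}_{k,j'},\qquad \hat S=S\cap S'.$$

> **Algorithm 2: The resampling plan,** $\eta=e^{-\theta}$
>
> Draw $\chi$. On entering level $k$, draw $U_k$ from its conditional law given the history recorded so far. In step $(k,j)$:
>
> 1. Let $Q$ consist of the modes of $U_{k,j}$ that share no node with another mode of $U_{\le k}$.
> 2. Receive $W\subseteq Q$. Form $W^+$ by adding each non-candidate mode of level $k$ and colour $j$ independently with probability $\eta$.
> 3. Independently draw $S^\circ$ from the law of $S_{k,j}$ given $\mathcal H_{k,j}$.
> 4. Draw $S^*$ from the law of $S_{k,j}$ given $\mathcal H_{k,j}$ and $Y_{k,j}=S^\circ\cup W^+$.
> 5. Record $S^*$ as $S_{k,j}$ in the history, and choose $S^*\cap W$.

> **Algorithm 3: The thinning plan,** $\eta=\log\theta/(64C_2\theta)$
>
> Draw a copy of $\hat S$ and recolour its modes independently and uniformly with $R$ colours. In step $(k,j)$, the candidates are its modes of level $k$ and colour $j$. Choose all of $W$.

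Both satisfy the requirements of a plan. Algorithm 1 uses the resampling plan if $\bar o\le\bar w/2$, and the thinning plan otherwise. In either case it needs $2J+1=O(\theta\log N)$ pilot rounds.

## IV. Performance Analysis

Lemmas 1–5 are conditional on the weights and the direct gains. The first reduces power control to a problem about $w$ and $b$.

**Lemma 1.**

(a) Each node lies in at most $D=B(B+3+\log_2N)^2$ modes. In particular, $\log D\le C\theta$, and there are at most $M=ND$ modes, with $\log M\le Ch$.

(b) There is a matching $S(\gamma)$ with $w(S)\ge\mathrm{OPT}/16$ and $b(S)\le w(S)$.

(c) Activating a matching $A$ with $b(A)\le2w(A)$ gives $\sum_\ell\Delta_\ell r_\ell\ge w(A)/3$.

*Proof.* (a) Let $x=p_{\max}\gamma_{ij}/\mathcal N_j$. Since $\Delta_\ell\bar r_\ell\le1$, a mode satisfies

$$2^{-a-a'}x\ge\log(1+2^{-a-a'}x)\ge\frac{\log(1+x)}{4N}\ge\frac{x}{4N(1+x)}.$$

Hence $2^{a+a'}\le4N2^B$, which gives the count.

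(b) From an optimal allocation delete the links with $\Delta_\ell r_\ell<1/N$. This loses at most $1/2\le\mathrm{OPT}/2$. For each remaining link, round its power down to $p_v$ and its original noise plus interference up to $I_v$. The SINR falls by a factor of at most 4, so concavity gives $\hat w_v\ge\Delta_\ell r_\ell/4$. We therefore obtain a mode, with $w_v\ge\Delta_\ell r_\ell/8$.

For any matching $A$, let $a_v$ be the interference at $\mathrm{rx}(v)$ divided by $I_v$. Then $b(A)=\sum_{v\in A}w_va_v$. In $S$ every $a_v$ is at most 1.

(c) The noise plus interference of $v$ is at most $I_v(1+a_v)$. By concavity, its weighted rate is at least $w_v/(1+a_v)$. By Cauchy–Schwarz, the total is at least $w(A)^2/(w(A)+b(A))$. ∎

We next measure how badly a fixed matching fares on a fresh channel. Define

$$\kappa_{uv}=-\log\mathbb E\exp\Big(-\frac{\theta\,b_{uv}}{\min(w_u,w_v)}\Big),\qquad \Phi(A)=\sum_{\{u,v\}\subseteq A}\min(w_u,w_v)\,\kappa_{uv}.$$

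These numbers are deterministic, finite and nonnegative, whatever the fading laws. In particular, $\Phi$ is monotone under inclusion.

**Lemma 2.** For any plan of density $\eta\in[e^{-\theta},1/4]$, Algorithm 1 gives

$$\mathbb E\sum_\ell\Delta_\ell r_\ell\ \ge\ \frac13\,\mathbb E\Big[w(T)-\frac{2\Phi(T)}{\log(1/\eta)}-4\sum_n\Phi(T_n)\Big],\tag{1}$$

where the right side is computed under the law of the plan.

*Proof.* Let $\mathcal F_n$ be generated by the plan's auxiliary randomness and $W_1,\dots,W_{n-1}$. These sets were computed from coins and from gains among the nodes of $Q_1\cup\dots\cup Q_{n-1}$. Given $\mathcal F_n$, all other gains are therefore independent and have their original laws.

The variables $X_v$, $v\in Q_n$, depend on disjoint sets of these other gains. So, given $\mathcal F_n$, each candidate joins $W_n$ independently with probability exactly $\eta$. The plan thus runs with its prescribed law.

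Let $A$ be the activated set. Then $b(A)\le\sum_{v\in A}w_v(X_v+X'_v)\le2w(A)$. By Lemma 1(c), it remains to bound the weight of $T\setminus A$.

For $v\in Q_n$ let $\kappa_v=\sum_{u\in T_1\cup\dots\cup T_{n-1}}\kappa_{uv}$. Earlier modes are at least as heavy as $v$, so independence gives

$$e^{-\kappa_v}=\mathbb E[e^{-\theta X_v}\mid\mathcal F_n]\le\pi_v+e^{-\theta}.$$

If $\kappa_v\le\frac12\log(1/\eta)$, then $\pi_v\ge\sqrt\eta-\eta\ge\eta$, and $v\in T$ forces $X_v\le1$. Since $\sum_{v\in T}w_v\kappa_v\le\Phi(T)$, the members of $T$ with $X_v>1$ have total weight at most $2\Phi(T)/\log(1/\eta)$.

The choice of $T_n$ does not use the cross gains among the nodes of $Q_n$. For $v\in T_n$ put $\kappa'_v=\sum_{u\in T_n\setminus\{v\}}\kappa_{uv}$. Markov's inequality for $1-e^{-\theta X'_v}$ gives

$$\mathbb P(X'_v>1\mid\mathcal F_n,W_n)\le\frac{1-e^{-\kappa'_v}}{1-e^{-\theta}}\le2\kappa'_v .$$

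As $\sum_{v\in T_n}w_v\kappa'_v=2\Phi(T_n)$, (1) follows. ∎

The next lemma shows that a part of the optimum which says little about the channel has small $\Phi$. We write $\mathrm I$ for mutual information and $\mathrm H$ for entropy.

**Lemma 3.** Let $A\subseteq S(\gamma)$ be a random set such that $\mathrm I(A_{\le k};\gamma)\le\alpha(\mathbb E|S_{\le k}|+1)$ for all $k\ge0$. Then $\mathbb E\Phi(A)\le(\theta+17\alpha)\bar w$.

*Proof.* For a fixed matching $A'$, put

$$f(A',\gamma)=\sum_{\{u,v\}\subseteq A'}\Big(\kappa_{uv}-\frac{\theta\,b_{uv}}{\min(w_u,w_v)}\Big).$$

Distinct pairs involve disjoint sets of gains, so $\mathbb Ee^{f(A',\gamma)}=1$. We use the Donsker–Varadhan inequality $\mathbb E_Pf\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$. Take $P$ to be the joint law of $(A_{\le k},\gamma)$ and $P'$ the product of its marginals. This gives

$$\mathbb Ef(A_{\le k},\gamma)\le\mathrm I(A_{\le k};\gamma).$$

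Multiply by $2^{-k-1}$ and sum over all $k\ge0$. A pair $\{u,v\}$ receives the total coefficient $\min(w_u,w_v)$, and $\sum_k2^{-k-1}|S_{\le k}|=w(S)$. Hence

$$\mathbb E\Phi(A)\le\theta\,\mathbb Eb(A)+\alpha(\bar w+1).$$

Finally, $b(A)\le b(S)\le w(S)$ and $\bar w\ge1/16$. ∎

We will also use that every random set $A$ of modes satisfies

$$\mathrm H(A)\le\mathbb E|A|\log M+1.\tag{2}$$

This follows from Gibbs' inequality, because the sum of $M^{-|A'|}$ over all sets $A'$ of modes is at most $e$.

**Lemma 4.** If $\bar o\le\bar w/2$, the resampling plan makes the right side of (1) at least $R\bar w/(24m)$.

*Proof.* By (2) and Lemma 3, $\mathbb E\Phi(S)\le C_1h\bar w$ for an absolute constant $C_1\ge1$.

Consider step $(k,j)$. Given the entire past of the plan, $(S^\circ,S^\circ\cup W^+)$ has the reference law of $(S_{k,j},Y_{k,j})$ given the recorded history. Therefore $(S^\circ,S^*)$ has the corresponding conditional law of $(S_{k,j},S^{(j)}_{k,j})$. A posterior sample has the prior as its marginal law, so $S^*$ has the conditional law of $S_{k,j}$. By induction, the recorded history has exactly its reference law. It also follows that $\mathbb E|S^*\cap S^\circ|=o_{k,j}$.

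In the reference experiment, a mode of $S_{k,j}$ fails to be a candidate only if it shares a node with another mode of $Z$, because $S$ is a matching. This has probability at most $2D/(8D)=1/4$. Also $S^*\subseteq S^\circ\cup W^+$, so every candidate in $S^*\setminus S^\circ$ is chosen. Thus

$$\mathbb Ew(T)\ge\sum_k\sum_{j\le R}2^{-k}\Big(\frac{3\,\mathbb E|S_k|}{4m}-o_{k,j}\Big)\ge\frac Rm\Big(\frac{3\bar w}4-\bar o\Big)\ge\frac{R\bar w}{4m}.$$

The chosen sets lie inside the recorded sets, and the colours are independent of $S$. Two given modes both have colours at most $R$ with probability $(R/m)^2$. They belong to the same step with probability at most $R/m^2$. Using $\log(1/\eta)=\theta$ and $R\le2\theta$, the subtracted terms inside the bracket in (1) have mean at most

$$\Big(\frac{2R^2}{\theta m^2}+\frac{4R}{m^2}\Big)C_1h\bar w\le\frac{8C_1h}{m}\cdot\frac{R\bar w}{m}\le\frac{R\bar w}{8m}.\qquad∎$$

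**Lemma 5.** If $\bar o>\bar w/2$, the thinning plan makes the right side of (1) at least $\eta\bar w/24$.

*Proof.* We first show that $\hat S$ is heavy. Let $j'\ge j$. Exchanging the colours $j$ and $j'$ within level $k$ preserves the law of $(\gamma,\chi,Z,Z')$, and changes $\mathcal H_{k,j}$ only by an invertible relabelling. Hence $\mathbb E|S_{k,j'}\cap S^{(j)}_{k,j'}|=o_{k,j}$. Since $m\ge2R$,

$$\mathbb Ew(\hat S)\ge(m-R)\sum_k2^{-k}o_{k,j_k}\ge\bar o/2\ge\bar w/4 .$$

We next show that $\hat S$ says little about $\gamma$. Let $F$ be the part of $S$ with colours at most $R$. The set $S'_{\le k}$ is generated from $(\chi,U_{\le k},Y_{\le k},F_{\le k})$ and fresh randomness. Data processing and the chain rule give

$$\mathrm I(\hat S_{\le k};\gamma)\le \mathrm I(\chi,U_{\le k},Y_{\le k};\gamma)+\mathrm H(F_{\le k})+\mathrm H(\hat S_{\le k}\mid S'_{\le k}).$$

Write $s_k=\mathbb E|S_{\le k}|$. We bound the three terms in turn.

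- Given $\gamma$, the law of $(\chi,U_{\le k},Y_{\le k})$ has divergence $|S_{\le k}|(\log8D+\theta)$ from the law of $(\chi,Z_{\le k},Z'_{\le k})$. Mutual information is at most the mean divergence from any fixed law. So the first term is at most $s_k(\log8D+\theta)$.
- By (2), the second is at most $(R/m)s_k\log M+1\le C\theta s_k+1$.
- Since $\hat S\subseteq S'$, the third is at most $\mathbb E|S'_{\le k}|\log2$. Each $S^{(j)}_{k,j'}$ has the same law as $S_{k,j'}$, so this is at most $s_k\log2$.

Lemma 3 now applies with $\alpha=C\theta$. It gives $\mathbb E\Phi(\hat S)\le C_2\theta\bar w$ for an absolute constant $C_2\ge1$.

In the thinning plan, $T$ keeps each mode of $\hat S$ independently with probability $\eta$. Hence

$$\mathbb Ew(T)\ge\frac{\eta\bar w}4,\qquad\mathbb E\Phi(T)=\eta^2\,\mathbb E\Phi(\hat S),\qquad\sum_n\mathbb E\Phi(T_n)\le\frac{\eta^2}{R}\,\mathbb E\Phi(\hat S).$$

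For large $\theta$ we have $\eta\in[e^{-\theta},1/4]$, $\log(1/\eta)\ge\frac12\log\theta$ and $R\ge\log\theta$. The subtracted terms inside the bracket in (1) therefore have mean at most $8\eta^2C_2\theta\bar w/\log\theta=\eta\bar w/8$. ∎

**Theorem 1.** For any network as in Section II, let $\theta=\sqrt{\log N\log\log N}+\log B$. Algorithm 1 uses $O(\theta\log N)$ pilot rounds per slot and stabilizes every $\lambda$ in the interior of $\rho\Lambda$, where

$$\rho=c_0\,\frac{\log\theta}{\theta}$$

and $c_0>0$ is absolute. If $B\le e^{\sqrt{\log N}}$, then $\rho=\Omega(\sqrt{\log\log N/\log N})$.

*Proof.* The ratio $R/m$ and the thinning density are both of order $\log\theta/\theta$. Combine Lemmas 1(b), 2, 4 and 5, and average over the direct gains. For every fixed $\Delta\ge0$ this gives

$$\mathbb E\sum_\ell\Delta_\ell r_\ell\ge\rho\,\mathbb E\,\mathrm{OPT}=\rho\max_{f\in\mathcal R}\sum_\ell\Delta_\ell f_\ell.\tag{3}$$

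Choose $\epsilon>0$ with $\lambda+\epsilon\mathbf 1\in\rho\Lambda$, and route this vector by flows $f_\ell^c$ whose loads $f_\ell$ form a vector in $\rho\mathcal R$. Flow conservation and (3) give

$$\sum_{i,c}q_i^c(\lambda_i^c+\epsilon)=\sum_{\ell=(i,j)}\sum_cf_\ell^c(q_i^c-q_j^c)\le\sum_\ell\Delta_\ell f_\ell\le\mathbb E\Big[\sum_\ell\Delta_\ell r_\ell\,\Big|\,q\Big].$$

Rates are bounded and arrivals have finite variance. Squaring the queue recursion therefore bounds the drift of $\sum_{i,c}(q_i^c)^2$ by

$$C'+2\sum_{i,c}q_i^c\lambda_i^c-2\,\mathbb E\Big[\sum_\ell\Delta_\ell r_\ell\,\Big|\,q\Big]\le C'-2\epsilon\sum_{i,c}q_i^c,$$

where $C'$ does not depend on $q$. Summing over time proves stability. ∎

When the arrival rates are known and the arrivals are bounded, (3) also gives the two kinds of QoS considered in [1].

**Corollary 1.** Let $0<\epsilon\le1$ and $(1+2\epsilon)\lambda\in\rho\Lambda$. Split the traffic over paths in fixed proportions, so that the link loads satisfy $(1+2\epsilon)f\in\rho\mathcal R$. Some algorithm with $O(\theta\log N)$ pilot rounds per slot has the following property.

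Consider any path, with $L$ hops. Suppose $\beta\ge1$ satisfies $A_i^c(t)\le\beta\lambda_i^c$ at its source and $B\le\beta f_\ell$ on its links. For integers $d\ge L$, the mean fraction of its traffic delayed by more than $d$ slots is at most

$$\beta\,(1+8\beta/\epsilon^2)^L\,e^{-\epsilon(d-L)/(4\beta)}.$$

Its mean delay is $O\big(L\beta\epsilon^{-1}\log(2\beta/\epsilon)\big)$.

*Proof.* Consider one-slot rules with this number of pilots that ignore the queues. The nonnegative vectors dominated by their mean rates form a convex set. By (3) and separation, its closure contains $\rho\mathcal R$. So one such rule has mean rates at least $(1+\epsilon)f$. Use it independently in every slot. Divide each link's rate among its paths in proportion to their loads, and serve each path first-in first-out.

Measure traffic in units of the path's mean rate. Its arrivals $a(t)$ and its service $\sigma_l(t)$ at hop $l$ lie in $[0,\beta]$, with means $1$ and at least $1+\epsilon$. For $z=\epsilon/(4\beta)$, second-order bounds on the exponential give

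$$\mathbb Ee^{za}\le e^{z(1+\epsilon/4)},\qquad\mathbb Ee^{-z\sigma_l}\le e^{-z(1+3\epsilon/4)}.$$

Let $\mathcal D_0$ be the cumulative arrivals. The cumulative departures from hop $l$ obey

$$\mathcal D_l(t)=\min\{\mathcal D_{l-1}(t-1),\ \mathcal D_l(t-1)+\sigma_l(t)\}.$$

Suppose $\mathcal D_L(t+d)<\mathcal D_0(t)$. Unrolling the recursion gives integers $n_1,\dots,n_L\ge0$, with sum $n$, which determine disjoint service intervals of these lengths at the $L$ hops. The total service in these intervals is less than the arrivals in the last $n-d+L$ slots up to $t$.

For fixed $n_1,\dots,n_L$, Chernoff's inequality bounds the probability of this by $e^{-z(d-L)-z\epsilon n/2}$. Summing over the $n_l$ gives at most $(1+2/(z\epsilon))^Le^{-z(d-L)}$. At most $\beta$ units arrive in slot $t$, which gives the tail bound. Summing the tail, truncated at 1, gives the mean. ∎

## V. Limits of Distributed Algorithms

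In this section $N$ is large, $1\le K\le N$, and $p_{\max}=\mathcal N_j=1$.

Let $k=\lfloor\frac14\sqrt{\log N/\log\log N}\rfloor$. Form $\lfloor N/2k\rfloor$ *blocks*, each consisting of $k$ node-disjoint links. Leftover nodes have zero gains and are ignored. Every direct gain equals $k^2$. Cross gains are exponential, with mean $\mu=2k^5$ inside a block and mean $N^8$ between blocks. This network has $B=O(\log\log N)$. Let $g_b$ be the vector of cross gains inside block $b$, and let $g$ be an independent vector with the same law.

An exact reading could carry unlimited information, so a count of bits gives no converse. We show instead that the gains between blocks hide all but a few blocks.

**Lemma 6.** Fix a deterministic adaptive pilot strategy and $t\ge0$. The first $t$ pilot vectors determine a set $\mathcal E_t$ of at most $2t$ blocks with the following property. Let $\mathcal B$ be a set of at most $n_0$ blocks outside $\mathcal E_t$, determined by the readings of the first $t$ rounds. Then for every measurable set $\mathcal A$,

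$$\mathbb P(g_b\in\mathcal A\text{ for some }b\in\mathcal B)\le2n_0\,\mathbb P(g\in\mathcal A)+N^{-3}.$$

*Proof.* Let $X$ be the matrix whose columns are the $t$ pilot vectors. Every finite family of vectors contains a basis of its span in which all members have coefficients in $[-1,1]$: take a basis of maximum volume and apply Cramer's rule.

Choose such a basis for the rows of $X$, indexed by a set $\Pi$ of nodes. Delete the blocks that meet $\Pi$, and choose such a basis $\Pi'$ for the remaining rows. Let $\mathcal E_t$ consist of the blocks that meet $\Pi\cup\Pi'$.

Let $i\ne j$ be nodes of a block $b\notin\mathcal E_t$. There are vectors

$$z=e_i-\sum_{l\in\Pi}a_le_l,\qquad z'=e_j-\sum_{l\in\Pi'}a'_le_l,\qquad|a_l|,|a'_l|\le1,$$

with $z^\top X=z'^\top X=0$. The symmetric matrix $P_{ij}=zz'^\top+z'z^\top$ satisfies $P_{ij}X=0$. Its $(i,j)$ and $(j,i)$ entries equal 1. All its other nonzero entries join different blocks and have magnitude at most 1.

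Condition on the readings. Each pilot is fixed by the earlier readings, so the conditioning is on one linear map at a time. The conditional density of the cross gains is therefore proportional to their prior density on the affine space $\mathbb A$ of gains consistent with the readings. For $b\in\mathcal B$, consider the map

$$(\gamma,g)\mapsto\Big(\gamma+\sum_{\{i,j\}}(g_{ij}-\gamma_{ij})P_{ij},\ g_b\Big),$$

where the sum is over the cross pairs inside $b$. It keeps $\gamma$ in $\mathbb A$, exchanges $g_b$ with $g$, and otherwise changes only gains between blocks. It is an affine involution, so it preserves Lebesgue measure on $\mathbb A\times\mathbb R^{2k(k-1)}$.

Call $(\gamma,g)$ *regular* if all gains between blocks are at least $N^2$, while all cross gains inside blocks and all entries of $g$ lie in $[0,N/(2k^2)]$. By a union bound, regularity fails with unconditional probability at most $N^{-3}$.

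At a regular point the map moves each gain between blocks by at most $N$. These gains stay positive, and the joint density at the image is at least $e^{-N^3/N^8}\ge1/2$ times that at the original point. A change of variables gives

$$\mathbb P(g_b\in\mathcal A,\ \text{regular}\mid\text{readings})\le2\,\mathbb P(g\in\mathcal A).$$

Sum over $b\in\mathcal B$ and average over the readings. ∎

**Theorem 2.** On this network, $K$-pilot algorithms support no fraction larger than

$$C\sqrt{\frac{\log\log N+\log K}{\log N}} .$$

*Proof.* We first bound the capacity from below, by a grouping argument like that of [10, Theorem 4]. Call a block *good* if its $k(k-1)$ transmitter-to-receiver cross gains are all at most 1. This has probability at least $(2\mu)^{-k^2}\ge N^{-1/4}$, independently across blocks. So a good block exists with probability at least $1/2$.

Activate a uniformly chosen good block at full power. Each of its links has SINR at least $k$. By symmetry, $\Lambda$ contains the vector that gives all links equal arrival rates with total $\frac k2\log_2(1+k)$.

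Now consider one slot of a $K$-pilot algorithm. Condition on the past and on the algorithm's randomness, so that its strategy is deterministic. Let $b^*$ be the block of a transmitter with the largest power in the final allocation, chosen arbitrarily if no link is active.

If all gains between blocks are at least $N^2$, each link outside $b^*$ has SINR at most $k^2/N^2$. The opposite event has probability at most $N^{-3}$. The links outside $b^*$ therefore contribute $O(1)$ to the mean sum rate.

Call two links of a block *compatible* if at least one of the two interference gains between them is at most $k^3$. This has probability at most $2k^3/\mu=k^{-2}$, independently across pairs. Of two active links that are not compatible, one with the smaller power has SINR at most $1/k$. Hence the links with SINR above $1/k$ are pairwise compatible.

Let $\omega_b$ be the largest size of a pairwise compatible set in block $b$. Whatever the powers, the block's sum rate is at most $2+\omega_b\log_2(1+k^2)$. For a fixed block,

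$$\mathbb P(\omega_b\ge s)\le k^s\,k^{-s(s-1)}=k^{-s(s-2)}.$$

Put $\mathcal E_{K+1}=\{b^*\}$ and note that $\mathcal E_0=\emptyset$. Then $b^*\in\mathcal E_{t+1}\setminus\mathcal E_t$ for some $0\le t\le K$. Each of these differences is determined by the readings of the first $t$ rounds, since those readings fix the next pilot. Their size bounds sum to $K(K+1)+1\le(K+1)^2$. Lemma 6 gives

$$\mathbb P(\omega_{b^*}\ge s)\le2(K+1)^2k^{-s(s-2)}+(K+1)N^{-3}.$$

Take $s=\big\lceil2+\sqrt{1+2\log(K+1)/\log k}\,\big\rceil$. The right side is then at most $3/k$. Since $\omega_{b^*}\le k$, we get $\mathbb E\omega_{b^*}\le s+3$.

The mean sum rate is thus $O(s\log k)$ in every slot. Any larger total arrival rate makes the expected backlog grow linearly. A supported fraction is therefore $O(s/k)$, which is the stated bound. ∎

Combining Theorems 1 and 2 gives the law in the title.

**Corollary 2.** Let $\rho^*(N,K)$ be the supremum of the fractions that $K$-pilot algorithms support on every $N$-node network of Section II with $B\le e^{\sqrt{\log N}}$. Fix $a\ge2$. For $\log^2N\le K\le\log^aN$, as $N\to\infty$,

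$$\rho^*(N,K)=\Theta\Big(\sqrt{\frac{\log\log N}{\log N}}\Big),$$

with constants depending only on $a$. Moreover, keeping $\rho^*(N,K)$ bounded away from zero requires $K=N^{\Omega(1)}$.

Finally, we compare with earlier schemes. A *pick-and-compare algorithm with $K$ candidates* selects $K$ allocations before learning anything about the current cross gains, and then uses one of them. The algorithms of [1], [5] have $K=2$: a new random allocation and the previous one.

**Theorem 3.** For large $N$ there is a network with Rayleigh cross gains and $B=O(\log\log N)$ on which these algorithms support no fraction larger than $C(\log\log N+\log K)/\log N$.

*Proof.* Now let $k=\lfloor\log N/(20\log\log N)\rfloor$. Take $\lfloor N/2\rfloor$ disjoint links with direct gain $k^2$, and let all cross gains be exponential with mean $\mu=k^2\log N$.

A centralized rule splits the links at random into $k$ nearly equal groups. From each group in turn, it picks at random a link whose interference gains to and from all earlier picks are at most 1. Each link of the group qualifies independently with probability at least $(2\mu)^{-2k}\ge N^{-1/3}$. So all $k$ picks succeed with probability at least $1/2$, and each then has SINR at least $k$ at full power. By symmetry, $\Lambda$ contains a vector of equal rates with total $\frac k2\log_2(1+k)\ge c_0\log N$.

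Consider a fixed allocation, with its links ordered by decreasing power. The first has rate at most $\log_2(1+k^2)$. Counting only interference from earlier links, link $j+1$ has SINR at most $1/(G_j\log N)$. Here $G_j$ is a sum of $j$ unit exponentials, and the $G_j$ are independent. Put

$$\Sigma=\sum_{j\ge1}\log\Big(1+\frac1{G_j\log N}\Big).$$

Since $\mathbb EG_1^{-1/2}<2$ and $\mathbb EG_j^{-1}=1/(j-1)$ for $j\ge2$,

$$\mathbb Ee^{\Sigma/2}\le3\prod_{j=2}^{N}\Big(1+\frac1{2(j-1)\log N}\Big)\le3e .$$

By Jensen's inequality, the largest value of $\Sigma$ among $K$ fixed allocations has mean at most $2\log(3eK)$. The mean sum rate is therefore $O(\log\log N+\log K)$ in every slot, and we conclude as in Theorem 2. ∎

In particular, when the channel is redrawn in each slot, no choice of parameters gives the algorithm of [1] a guaranteed fraction independent of $N$.

## VI. Conclusions and Future Work

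For reciprocal, independently fading networks with known statistics, known direct gains and $B\le e^{\sqrt{\log N}}$, we have found the order of the worst-case fraction of capacity attainable with polylogarithmically many pilots. It is $\sqrt{\log\log N/\log N}$, while pick-and-compare with polylogarithmically many candidates guarantees at most the order of its square.

Several questions remain. Our bounds do not match when $\log K$ is much larger than $\log\log N$. The network of Theorem 2 does not obey a path-loss law, and geometric networks may allow a larger fraction. Our plans sample from conditional laws of the optimum, and we do not know how much of the guarantee survives under limits on computation. Finally, Corollary 1 gives sufficient conditions for delay targets, but does not compare them with the best delays of a centralized controller.

## References

[1] A. Krishnan K. S. and V. Sharma, "A distributed algorithm for quality-of-service provisioning in multihop networks," arXiv preprint, Dec. 2016.

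[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[3] M. J. Neely, E. Modiano and C. E. Rohrs, "Dynamic power allocation and routing for time-varying wireless networks," *IEEE J. Sel. Areas Commun.*, 2005.

[4] L. Tassiulas, "Linear complexity algorithms for maximum throughput in radio networks and input queued switches," *INFOCOM*, 1998.

[5] H.-W. Lee, E. Modiano and L. B. Le, "Distributed throughput maximization in wireless networks via random power allocation," *WiOpt*, 2009.

[6] M. Lotfinezhad, B. Liang and E. S. Sousa, "On stability region and delay performance of linear-memory randomized scheduling for time-varying networks," arXiv:0903.0604.

[7] S.-Y. Yun, J. Shin and Y. Yi, "CSMA over time-varying channels: optimality, uniqueness and limited backoff rate," *MobiHoc*, 2013.

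[8] C. Joo, X. Lin, J. Ryu and N. B. Shroff, "Distributed greedy approximation to maximum weighted independent set for scheduling with fading channels," *IEEE/ACM Trans. Netw.*, 2016.

[9] J. Dams, M. Hoefer and T. Kesselheim, "Scheduling in wireless networks with Rayleigh-fading interference," *SPAA*, 2012.

[10] M. M. Halldórsson and T. Tonoyan, "Wireless link capacity under shadowing and fading," arXiv:1706.05269.

[11] M. Ebrahimi, M. A. Maddah-Ali and A. K. Khandani, "Throughput scaling laws for wireless networks with fading channels," arXiv:0707.1912.

[12] J. Huang, R. A. Berry and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, 2006.

[13] X. Wu et al., "FlashLinQ: A synchronous distributed scheduler for peer-to-peer ad hoc networks," *Allerton*, 2010.

[14] K. Gomadam, V. R. Cadambe and S. A. Jafar, "Approaching the capacity of wireless networks through distributed interference alignment," arXiv:0803.3816.

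[15] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, "A second moment proof of the spread lemma," arXiv:2209.11347.

[16] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, 1982.

[17] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

[18] X. Lin and N. B. Shroff, "The impact of imperfect scheduling on cross-layer congestion control in wireless networks," *IEEE/ACM Trans. Netw.*, 2006.

[19] M. Fidler, "An end-to-end probabilistic network calculus with moment generating functions," *IWQoS*, 2006.
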